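\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pn}[1]{\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Tight Bounds for the Monte Carlo Method for Incremental PageRank on Graphs of Bounded Outdegree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
The incremental PageRank algorithm of Bahmani, Chowdhury, and Goel stores $R$ random walks from each of $n$ nodes and repairs them as $m$ edges arrive. In [P. Lofgren. On the Complexity of the Monte Carlo Method for Incremental PageRank. arXiv:1204.5500] it is shown that an adversarial edge order on a graph of outdegree $d$ can force $\Omega\pn{Rnm^{\log_d(H_d(1-\epsilon))}}$ walk updates, where $\epsilon$ is the teleport probability and $H_d$ is the $d$th harmonic number. We determine the worst case up to a constant factor. For fixed $d$ and $\epsilon$ with $H_d(1-\epsilon)>1$, and for edge orders chosen in advance, every graph of outdegree at most $d$ needs $O(Rnm^\theta)$ updates in expectation, and some simple graphs with $m=n-1$ need $\Omega(Rnm^\theta)$. The exponent $\theta$ is the root of an explicit equation and is always strictly larger than Lofgren's. For $\epsilon=0.2$ and $d=10$ it is about $0.68$, against $0.37$. The worst case is $\Theta(Rn\log n)$ when $H_d(1-\epsilon)=1$, and $\Theta(Rn)$ when $H_d(1-\epsilon)<1$. For fixed $\epsilon$ and simple graphs with no degree bound, it is $Rn^{2-(\lambda+o(1))/\ln\ln n}$, where $\lambda=\ln\frac1{1-\epsilon}$.

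\section{Introduction}
Bahmani, Chowdhury, and Goel \cite{bcg} maintain the Monte Carlo estimate of PageRank \cite{alno} in a directed graph whose $n$ nodes are known from the start and whose $m$ edges arrive one by one. Their algorithm stores $R$ random walks from every node. A walk has at least $i$ steps with probability $(1-\epsilon)^i$. Each step goes to a uniformly random out-neighbor, or back to the walk's first node if there is no out-neighbor. Suppose that an edge $(u,v)$ arrives and raises the outdegree of $u$ to $x$. Every stored step out of $u$ is then selected independently with probability $1/x$. A walk with a selected step is \emph{updated}: its first selected step is redirected to $v$, and the later steps are sampled afresh, with the length unchanged. The \emph{cost} of an edge sequence is the expected total number of updates. Throughout, the sequence is fixed before the algorithm makes its random choices.

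For a random edge order the total work is $O\pn{\frac{nR}{\epsilon^2}\ln m}$ \cite{bcg}. Lofgren \cite{lofgren} showed that this fails for adversarial orders. By inserting a $d$-ary tree depth first, he obtained cost $\Omega\pn{Rnm^{\log_d(H_d(1-\epsilon))}}$ with $m=n-1$, whenever $H_d(1-\epsilon)>1$. This exponent is always below $0.585$, and it tends to $0$ as $d$ grows. The strongest later lower bound that we know of is due to Jayaram, {\L}\k{a}cki, Mitrovi\'c, Onak, and Sankowski \cite{jlmos}. They prove that any algorithm which explicitly maintains a constant-factor approximation of PageRank needs time $\Omega(n^{2-\delta})$ for $O(n)$ insertions, for every $\delta>0$. Their graphs have parallel edges and outdegrees polynomial in $n$, so they do not settle the case of a fixed $d$. On undirected graphs the Monte Carlo method is efficient for every edge order \cite{zlg,jlmos}. Adversaries that see the stored walks are studied in \cite{hp}.

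How large can the cost be when outdegrees are at most $d$? We answer this up to a constant factor for every fixed $d\ge2$ and $\epsilon\in(0,1)$ (Theorems \ref{thm:main} and \ref{thm:critical}). As in \cite{lofgren}, indegrees are not restricted. For simple graphs of unrestricted outdegree, we find the leading term by which the exponent falls short of $2$ (Theorem \ref{thm:unbounded}). That last result refines the construction of \cite{jlmos}.

The idea behind the main theorem is that a random walk performs a noisy search for the current time. A node compares the time with the arrival times of its edges. If $x$ of them have arrived, the walk receives a uniformly random answer in $\{1,\dots,x\}$. The cost is large when the search often finds the newest edge. This view lets us borrow from the theory of communication with feedback. The $\ell_\alpha$ norm in our upper bound comes from Arimoto's converse \cite{arimoto}, which also holds with feedback \cite{pv}. Our lower bound places arrival times at quantiles of a posterior distribution, following Horstein \cite{horstein}, Burnashev and Zigangirov \cite{bz}, and Shayevitz and Feder \cite{sf}. It computes this posterior for a modified channel, in the spirit of Dueck and K\"orner \cite{dk}. We add two ingredients. One is a potential function that sums over all walk lengths without a logarithmic loss. The other is a way of folding the search tree into a graph of linear size while losing only a constant factor.

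Our results concern the cost of keeping random walks. The lower bounds apply to every method that keeps $R$ correctly distributed walks per node after each arrival. Unlike the bound of \cite{jlmos}, they say nothing about other ways of approximating PageRank.

\section{Result and Theory}
We write $\gamma=1-\epsilon$ and $\lambda=\ln(1/\gamma)$. Implied constants may depend on $\epsilon$, and on $d$ when $d$ is fixed.

\begin{thm}\label{thm:main}
Fix an integer $d\ge2$ and $\epsilon\in(0,1)$ with $H_d(1-\epsilon)>1$. The equation
\begin{equation}\label{eq:alpha}
\sum_{y=1}^d\bigl(y^\alpha-(y-1)^\alpha\bigr)^{-\frac1{\alpha-1}}=(1-\epsilon)^{-\frac{\alpha}{\alpha-1}}
\end{equation}
has a unique root $\alpha>1$. Let $\theta=1/\alpha$.
\begin{enumerate}
\item[(i)] Every graph with $n$ nodes, $m$ edges, and outdegrees at most $d$ has cost $O(Rnm^\theta)$ in every edge order.
\item[(ii)] For every large $n$ there is a simple acyclic graph with $n$ nodes, $m=n-1$ edges, and outdegrees at most $d$, together with an edge order of cost $\Omega(Rnm^\theta)$.
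\item[(iii)] The exponent satisfies $\theta>\log_d(H_d(1-\epsilon))$, $\theta\ge1-6\lambda$, and
\[\ln H_d-1\le\frac{\lambda}{1-\theta}\le\ln H_d.\]
\end{enumerate}
\end{thm}

To illustrate, take $\epsilon=0.2$. The exponent of \cite{lofgren} is about $0.26$ for $d=2$ and $0.37$ for $d=10$, while $\theta$ is about $0.31$ and $0.68$. By (iii), $\theta\to1$ as $d\to\infty$. Also $\theta\to1$ as $\epsilon\to0$, even for $d=2$. The proof occupies the next four subsections.

\subsection{The exponent}
Let $b_y=y^\alpha-(y-1)^\alpha$. For $\alpha>1$ these numbers increase strictly with $y$, and $y^{\alpha-1}\le b_y\le\alpha y^{\alpha-1}$. Hence
\begin{equation}\label{eq:terms}
\frac1{ey}\le\frac{\alpha^{-1/(\alpha-1)}}{y}\le b_y^{-1/(\alpha-1)}\le\frac1y.
\end{equation}
As $\alpha\to1$, the left side of \eqref{eq:alpha} stays bounded and the right side tends to infinity. As $\alpha\to\infty$, the two sides tend to $H_d$ and $1/\gamma<H_d$. So a root exists. We fix any root and prove (i)--(iii) for it. Uniqueness then follows, because (i) and (ii) determine $\theta$.

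For $x,y\in\{1,\dots,d\}$ define
\[
r_y=\pn{\frac\gamma{b_y}}^{\frac\alpha{\alpha-1}},\quad
q_y=b_yr_y=\gamma r_y^\theta,\quad
p_x=x^\alpha(r_x-r_{x+1}),\quad
\Lambda(x,y)=\frac{\one[y\le x]}{x^\alpha r_y},
\]
where $r_{d+1}=0$. Equation \eqref{eq:alpha} says that $\sum_yq_y=1$. The $r_y$ decrease strictly, so every $p_x$ is positive, and summation by parts gives $\sum_xp_x=\sum_yb_yr_y=1$. Two telescoping sums give
\begin{equation}\label{eq:means}
\sum_xp_x\Lambda(x,y)=1\ \text{ for all }y,\qquad
\sum_yq_y\Lambda(x,y)=1\ \text{ for all }x.
\end{equation}
For no $x$ is $\Lambda(x,\cdot)$ constant. So Jensen's inequality is strict in
\begin{equation}\label{eq:jensen}
\min_x\sum_yq_y\Lambda(x,y)^{1+\theta}>1,\qquad
\kappa:=\max_x\sum_yq_y\Lambda(x,y)^{1/2}<1.
\end{equation}

For a probability vector $z$ on $\{1,\dots,d\}$, put $r_y(z)=\sum_{x\ge y}z_xx^{-\alpha}$. These numbers determine $z$. They satisfy $r_y(p)=r_y$ and $\sum_yb_yr_y(z)=1$. By strict concavity,
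\begin{equation}\label{eq:phi}
\phi(z):=\gamma\sum_yr_y(z)^\theta=\sum_yq_y\pn{\frac{r_y(z)}{r_y}}^\theta\le1,
\quad\text{with equality only at }z=p.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
For uniform $z$ we have $r_y(z)\ge y^{-\alpha}/d$, strictly when $y=1$. Thus \eqref{eq:phi} gives $1>\gamma H_dd^{-\theta}$, which is the first claim. The right side of \eqref{eq:alpha} equals $e^{\lambda/(1-\theta)}$. By \eqref{eq:terms} the left side lies between $H_d/e$ and $H_d$. It is also at least $1+\frac1{2e}>e^{1/6}$, since its first term is $1$. This gives the other claims.
\end{proof}

\subsection{Cost as a sum over paths}
Let $e_t$ be the $t$th edge to arrive, let $G_t$ be the graph just after its arrival, and let $d_t(v)$ be the outdegree of $v$ in $G_t$. By induction on $t$, each stored walk is distributed as a random walk in $G_t$. Indeed, the update rule mixes the old step distribution and the new edge in the correct proportions. A walk is updated at time $t$ exactly when its new version uses $e_t$. Therefore
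\begin{equation}\label{eq:cost}
\text{cost}=R\sum_s c(s),\qquad c(s)=\sum_{t=1}^m\Pr[\text{a walk from $s$ in $G_t$ uses $e_t$}].
\end{equation}
No walk uses $e_t$ before time $t$, so any method that keeps correctly distributed walks makes at least this many changes in expectation.

A \emph{path} is a sequence of consecutive edges of the final graph, with repetitions allowed. For a path $P$ through the nodes $v_0,\dots,v_i$, let
\[h_P(t)=\prod_{j=0}^{i-1}\frac{\gamma}{d_t(v_j)}\]
if all edges of $P$ are present at time $t$, and let $h_P(t)=0$ otherwise. This is the probability that a walk from $v_0$ begins by following $P$.

Cut a walk from $s$ at each return from a node of outdegree $0$. The expected number of parts is at most one plus the expected length, which is $1/\epsilon$ in total. The length is memoryless, so each part, given that it exists, begins with a given path $P$ from $s$ with probability $h_P(t)$. Hence
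\begin{equation}\label{eq:paths}
c(s)\le\frac1\epsilon\sum_{t=1}^m\ \sum_{\substack{P\text{ from }s\\ \text{ending with }e_t}}h_P(t)
\le\frac1\epsilon\sum_{P\text{ from }s}\max_th_P(t).
\end{equation}
In an acyclic graph the double sum, without the factor $1/\epsilon$, is also a lower bound on $c(s)$. This is because no path ending with $e_t$ is a proper prefix of another such path.

\subsection{The upper bound}
Call $f:\{1,\dots,m\}\to[0,\infty)$ \emph{admissible} if it is zero on a possibly empty initial segment and nonincreasing on the rest. For $f\ne0$ let
\[
N(f)=\Bigl(\sum_tf(t)^\alpha\Bigr)^{\theta},\qquad
M(f)=\frac{\sum_tf(t)^{\alpha+1}}{\sum_tf(t)^\alpha},\qquad
S(f)=\max_tf(t),
\]
and let all three vanish at $f=0$. Note that $M\le S\le N$. Using $N$ alone, one can bound the contribution of each path length to \eqref{eq:paths} by $O(m^\theta)$. The next lemma handles all lengths together.

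\begin{lem}\label{lem:potential}
There are constants $C_1\ge C_2>0$, depending only on $d$ and $\epsilon$, such that the nonnegative potential $\Psi=C_1N-C_2M+S/\epsilon$ has the following property. Let $f$ be admissible, let $x:\{1,\dots,m\}\to\{1,\dots,d\}$ be nondecreasing, and put
\[f_y(t)=f(t)\,\frac{\gamma\,\one[y\le x(t)]}{x(t)}.\]
Then every $f_y$ is admissible, and $\Psi(f)\ge S(f)+\sum_{y=1}^d\Psi(f_y)$.
\end{lem}

\begin{proof}
Admissibility is clear, and we may assume $f\neq0$. Let $\pi(t)=f(t)^\alpha/N(f)^\alpha$, so that $M(f)=\sum_t\pi(t)f(t)$. Let $z$ be the distribution of $x(t)$ when $t$ is drawn from $\pi$. Then $N(f_y)=\gamma r_y(z)^\theta N(f)$, and so
\[\sum_yN(f_y)=\phi(z)N(f)\le N(f).\]
If all entries of $z$ are positive, we also have
\[
\sum_yM(f_y)=\sum_t\pi(t)f(t)\mu_{x(t)}(z),\qquad\text{where }\
\mu_j(z)=\frac\gamma{j^{\alpha+1}}\sum_{y\le j}\frac1{r_y(z)}.
\]
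Here $\mu_j(p)=\sum_yq_y\Lambda(j,y)^{1+\theta}>1$ by \eqref{eq:jensen}. So there are $\eta>0$ and an open neighborhood $U$ of $p$ in the probability simplex on which $z_j\ge\eta$ and $\mu_j(z)\ge1+\eta$ for all $j$. By \eqref{eq:phi} and compactness, there is $\delta\in(0,1)$ with $\phi\le1-\delta$ outside $U$. These choices depend only on $d$ and $\epsilon$. Set
\[C_2=\frac d{\epsilon\eta^2},\qquad C_1=\frac{C_2+d/\epsilon}\delta.\]

Suppose first that $z\notin U$. Using $M(f)\le N(f)$, $M(f_y)\ge0$, and $S(f_y)\le N(f)$, we get
\[\Psi(f)-\sum_y\Psi(f_y)\ge\pn{C_1\delta-C_2-\frac d\epsilon}N(f)+\frac{S(f)}\epsilon\ge S(f).\]

Now suppose that $z\in U$, and consider a time $t$ with $x(t)\ge2$. Every $t'$ with $x(t')=1$ and $f(t')>0$ precedes $t$, so admissibility gives $f(t)\le f(t')$. Summing over these $t'$ with weights $\pi(t')$ gives $z_1f(t)\le M(f)$. Hence $S(f_y)\le M(f)/\eta$ for $y\ge2$. Also $S(f_1)\le\gamma S(f)$. Therefore
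\[\Psi(f)-\sum_y\Psi(f_y)\ge C_2\eta M(f)+\frac{1-\gamma}\epsilon S(f)-\frac{d}{\epsilon\eta}M(f)=S(f).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $s$. We assign an admissible function $f_P\ge h_P$ to every path $P$ from $s$. The empty path gets the constant function $1$. If $P$ ends at $v$ and $e$ is the $y$th edge out of $v$ to arrive, put $f_{Pe}=(f_P)_y$, using $x(t)=\max\{1,d_t(v)\}$. Lemma \ref{lem:potential} and $\Psi\ge0$ give, by induction on $i$,
\[\sum_{|P|<i}S(f_P)+\sum_{|P|=i}\Psi(f_P)\le\Psi(1)\le C_1m^\theta+\frac1\epsilon.\]
Letting $i\to\infty$ and applying \eqref{eq:paths}, we obtain $c(s)=O(m^\theta)$. Now use \eqref{eq:cost}.
\end{proof}

\subsection{The lower bound}
In this subsection edges have real arrival times, and $h_P(t)$ refers to the graph of edges that have arrived by time $t$. The edge order is obtained by sorting, with ties broken arbitrarily. Let $K=4^{k^*}$ for a large integer $k^*$. All functions of $t$ below are defined on $[0,K)$.

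A \emph{profile} is a probability density $\pi$ on $[0,K)$ that is a right-continuous step function with finitely many steps, is positive and nonincreasing on one interval (its support), and is zero elsewhere. Its \emph{pieces} are the maximal intervals on which it is constant and positive. One can think of $\pi$ as the walk's belief about the current time.

The \emph{thresholds} of $\pi$ are $\tau_1=-1$ and the points $\tau_2<\dots<\tau_d$ with
\[\int_0^{\tau_y}\pi=p_1+\dots+p_{y-1}.\]
Let $x_\pi(t)$ be the number of thresholds that are at most $t$, and define
\[\pi_y(t)=\pi(t)\Lambda(x_\pi(t),y).\]
By \eqref{eq:means}, $\pi_y$ is again a profile. Its support is a final segment of the support of $\pi$. Iterating defines $\pi_w$ for each word $w=y_1\cdots y_\ell$ over $\{1,\dots,d\}$. We put $q_w=q_{y_1}\cdots q_{y_\ell}$.

Let $T(\pi,\ell)$ be the complete $d$-ary tree on the words of length at most $\ell$, in which the edge from $w$ to $wy$ arrives at the $y$th threshold of $\pi_w$. Since $q_y=\gamma r_y^\theta$, we have
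\[q_y\pi_y(t)^\theta=\pi(t)^\theta\,\frac{\gamma\,\one[y\le x_\pi(t)]}{x_\pi(t)}.\]
Write $h_w$ for $h_P$, where $P$ is the path from the root to $w$. Induction on the length of $w$ gives
\begin{equation}\label{eq:transfer}
\pi(t)^\theta h_w(t)=q_w\,\pi_w(t)^\theta.
\end{equation}

A single deep tree of this kind has too many nodes. We will use shallow trees and merge leaves whose profiles are nearly equal. For $k\ge1$ let
\[\ell_k=\lceil k^{1/3}\rceil,\qquad\omega_k=2^{\lceil\sqrt k\rceil},\]
and let $\mathcal P_k$ be the set of profiles $\pi$ with the following properties.
\begin{enumerate}
\item[(a)] $\int\sqrt\pi\le2^k$, $\max\pi\le\omega_k4^{-k}$, and the support has length at most $\omega_k4^k$.
\item[(b)] There are at most $k^{2/5}$ pieces.
\item[(c)] The endpoints of the pieces are integer multiples of $4^k/\omega_k^2$, and the values on the pieces are proportional to positive integers no larger than $\omega_k^3$.
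\end{enumerate}
Roughly, a profile in $\mathcal P_k$ locates the time to within $4^k$. The uniform density on $[0,K)$ belongs to $\mathcal P_{k^*}$.

These sets are small. Every profile has $\max\pi\ge1/K$, so $\mathcal P_k$ is empty unless $K\omega_k4^{-k}\ge1$. Hence there are at most $2K\omega_k^24^{-k}$ choices for the left end of the support. Each piece then has at most $\omega_k^3$ possible lengths and at most $\omega_k^3$ possible integer values. These data determine $\pi$, so
\begin{equation}\label{eq:count}
|\mathcal P_k|\le K\,4^{-k}\,2^{O(k^{9/10})}.
\end{equation}

For $\pi\in\mathcal P_k$, call a word $w$ of length $\ell_k$ \emph{good} if there are $1\le j<k$ and $\rho\in\mathcal P_j$ such that $\pi_w\ge(1-k^{-2})\rho$ everywhere.

\begin{lem}\label{lem:round}
There is $k_0\ge1$, depending only on $d$ and $\epsilon$, such that for all $k>k_0$ and $\pi\in\mathcal P_k$ we have $\sum_{w\text{ good}}q_w\ge1-k^{-2}$.
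\end{lem}

\begin{proof}
Write $\ell=\ell_k$ and draw $w$ with probability $q_w$. Throughout, $k$ is large in terms of $d$ and $\epsilon$. Choose $D>1$ so that all nonzero values of $\Lambda$ lie in $[1/D,D]$. We have $\pi_w=\pi L_w$, where
\[L_w(t)=\prod_{i=1}^\ell\Lambda\bigl(x_{\pi_{y_1\cdots y_{i-1}}}(t),\,y_i\bigr).\]
On the support of $\pi_w$, the function $L_w$ is nonincreasing and takes at most $d\ell$ values, all in $[D^{-\ell},D^\ell]$. Revealing the letters one at a time and using \eqref{eq:jensen}, we find that for every $t$,
\begin{equation}\label{eq:sqrt}
\E\sqrt{L_w(t)}\le\kappa^\ell.
\end{equation}

\emph{Step 1: $\pi_w$ concentrates on one piece of $\pi$.}
Let $I_w$ be the piece of $\pi$ containing the left end of the support of $\pi_w$, and let $g=\pi_w\one_{I_w}$. Consider any piece $I$ of $\pi$, with left end $a$, and put $F(t)=\int_a^t\pi$ for $t$ in the interior of $I$. If $I\ne I_w$ and $\pi_w(t)>0$, then $[a,t]$ lies in the support of $\pi_w$. Monotonicity then gives $L_w(t)F(t)\le\int_a^t\pi_w\le1$. So in all cases
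\[L_w(t)\,\one[I\ne I_w]\le\sqrt{L_w(t)/F(t)}.\]
By \eqref{eq:sqrt},
\[\E\Bigl[\one[I\ne I_w]\int_I\pi_w\Bigr]\le\kappa^\ell\int_I\frac{\pi(t)}{\sqrt{F(t)}}\,dt\le2\kappa^\ell.\]
Summing over the pieces gives $\E[1-\int g]\le2k\kappa^\ell$. By \eqref{eq:sqrt} and (a), we also have $\E\int\sqrt g\le\kappa^\ell2^k$. Now $\kappa^\ell$ decays faster than any power of $k$. So by Markov's inequality, with probability at least $1-k^{-2}$,
\begin{equation}\label{eq:typical}
\int g\ge1-k^{-3}\qquad\text{and}\qquad\int\sqrt g\le2^{k-2}.
\end{equation}
We show that every $w$ satisfying \eqref{eq:typical} is good.

\emph{Step 2: the new scale.}
Define the integer $j$ by $2^{j-2}<\int\sqrt g\le2^{j-1}$, so that $j<k$. Let $g_{\min}$ and $g_{\max}$ be the least and greatest positive values of $g$. Since $\pi$ is constant on $I_w$, the function $g$ has at most $d\ell$ pieces, and $g_{\max}\le D^{2\ell}g_{\min}$. The ratio $\int g\big/\!\int\sqrt g$ lies between $\sqrt{g_{\min}}$ and $\sqrt{g_{\max}}$. It also lies between $2^{-j}$ and $2^{2-j}$. Thus
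\[g_{\min}\ge D^{-2\ell}4^{-j},\qquad4^{-j}\le g_{\max}\le16D^{2\ell}4^{-j}.\]
On the other hand $g_{\max}\le D^\ell\omega_k4^{-k}$ by (a), so $j\ge k-O(\sqrt k)\ge k/2$. Write $\omega=\omega_j$. Then $\omega\ge2^{\sqrt{k/2}}\ge32D^{2\ell}$. It follows that the positive values of $g$ lie in $[4^{-j}/\omega,\ \omega4^{-j}/2]$. In particular, its support has length at most $\omega4^j$.

\emph{Step 3: rounding.}
Extend $g$ by zero to the real line, and cut the line into cells, closed on the left, at the multiples of $4^j/\omega^2$. Replace $g$ on each cell by its minimum there. This changes at most $d\ell+1$ cells and removes mass at most $1/\omega$ from each. Next round all values down to multiples of $4^{-j}/\omega^2$, which removes mass at most $1/\omega$ in total. The resulting function $g'\le g$ satisfies
\[\int g'\ge1-k^{-3}-\frac{d\ell+2}\omega\ge1-k^{-2}.\]
It is positive and nonincreasing on one interval and zero elsewhere, and it has at most $d\ell\le j^{2/5}$ pieces. So $\rho=g'/\int g'$ is a profile that satisfies (b) and (c) with index $j$. It satisfies (a) because $\rho\le2g$. Finally, $\pi_w\ge g'\ge(1-k^{-2})\rho$.
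\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{The graph.}
For each $1\le k\le k^*$, each $\pi\in\mathcal P_k$, and each $y\in\{1,\dots,d\}$, create an \emph{entry node} $v(k,\pi,y)$ with rank $k$ and profile $\pi$. Entry nodes of rank at most $k_0$ are called \emph{terminals}. Every other entry node is the root of its own copy of $T(\pi,\ell_k)$, with the arrival times defined above. For each good leaf $w$ of this copy, choose $j$ and $\rho$ as in the definition of a good word, and identify the leaf with $v(j,\rho,y')$, where $y'$ is the last letter of $w$. The other leaves get no outgoing edges.

Siblings have different last letters, so there are no parallel edges. Ranks decrease along paths, so there are no cycles. Outdegrees are at most $d$. By \eqref{eq:count}, the numbers of nodes and edges are at most
\[\sum_{k\ge1}d\,|\mathcal P_k|\,d^{\ell_k+1}\le K\sum_{k\ge1}4^{-k}2^{O(k^{9/10})}=O(K).\]
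Let $v^*$ be an entry node of rank $k^*$ whose profile is uniform on $[0,K)$.

\emph{Reaching the terminals.}
For a terminal $u$, let $J_u$ be the support of its profile. For an entry node $v$ with profile $\pi$, let $h_{v,u}(t)$ be the sum of $h_P(t)$ over the paths from $v$ to $u$, and define
\[
\Gamma_v(t)=\sum_{u\text{ terminal}}h_{v,u}(t)\frac{\one[t\in J_u]}{|J_u|},\qquad
\val(v)=\int\pi^\theta\,\Gamma_v.
\]
If $v$ is a terminal, then (a) and $k\le k_0$ give
\[\val(v)=\frac1{|J_v|}\int\pi^\theta\ge\frac{(\max\pi)^{\theta-1}}{|J_v|}\ge c_0,\]
where $c_0>0$ depends only on $d$ and $\epsilon$. If $v$ has rank $k>k_0$, write $v_w$ for the entry node identified with its good leaf $w$. Then $\Gamma_v=\sum_{w\text{ good}}h_w\Gamma_{v_w}$. By \eqref{eq:transfer}, Lemma \ref{lem:round}, and $\theta<1$,
\[\val(v)=\sum_{w\text{ good}}q_w\int\pi_w^\theta\,\Gamma_{v_w}\ge(1-k^{-2})^2\min_{w\text{ good}}\val(v_w).\]
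By induction on the rank, every entry node has value at least
\[c_0\prod_{k\ge2}(1-k^{-2})^2=\frac{c_0}4.\]
For $v^*$, whose profile equals $1/K$, this says that
\begin{equation}\label{eq:reward}
\sum_{u\text{ terminal}}\frac1{|J_u|}\int_{J_u}h_{v^*,u}(t)\,dt\ge\frac{c_0}4K^\theta.
\end{equation}

\emph{Forcing updates.}
Each $h_{v^*,u}$ is a step function, so on some subinterval of $J_u$ it is at least its average over $J_u$. Choose $t_u$ in that subinterval, distinct from all other arrival times. Add a sink node, and let an edge from $u$ to the sink arrive at time $t_u$. These edges change none of the functions $h_{v^*,u}$.

Delete the nodes that cannot be reached from $v^*$ in the final graph. What remains has $m_0\le CK$ edges, for a constant $C$, and at most $m_0+1$ nodes. Given $n$, take $K$ to be the largest power of $4$ with $CK+1\le n/2$. Add isolated nodes until there are exactly $m_0+1$ nodes. Then, as in \cite{lofgren}, add a top row of $n-m_0-1\ge n/2$ nodes, each with one edge to $v^*$, and let these edges arrive first. The graph now has $n$ nodes and $n-1$ edges. By \eqref{eq:reward} and the remark after \eqref{eq:paths}, every top node $s$ has
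\[c(s)\ge\gamma^2\sum_uh_{v^*,u}(t_u)\ge\frac{\gamma^2c_0}4K^\theta.\]
Since $K=\Theta(n)$, the cost is $\Omega(Rnm^\theta)$.
\end{proof}

\subsection{The remaining cases}
Theorem \ref{thm:main} assumes that $H_d(1-\epsilon)>1$. We now show that this condition, which arose in \cite{lofgren} from a particular tree, is the threshold for all graphs of outdegree at most $d$.

\begin{thm}\label{thm:critical}
Fix $d\ge2$ and $\epsilon\in(0,1)$. The maximum cost over all graphs with $n$ nodes and outdegrees at most $d$, and over all edge orders, is $\Theta(Rn\log n)$ if $H_d(1-\epsilon)=1$, and $\Theta(Rn)$ if $H_d(1-\epsilon)<1$.
\end{thm}

For $d=2$, for instance, the cost per walk is polynomial in $n$ when $\epsilon<\frac13$, logarithmic when $\epsilon=\frac13$, and bounded when $\epsilon>\frac13$.

\begin{proof}
We bound the contribution of paths of length $i$ to the double sum in \eqref{eq:paths} in two ways. First, suppose that the $j$th edge of $P$ is the $y_j$th to arrive at its tail. Then $\max_th_P(t)\le\gamma^i/(y_1\cdots y_i)$, and summing over $y_1,\dots,y_i$ gives at most $(\gamma H_d)^i$. Second, if $u_t$ is the tail of $e_t$, the contribution of time $t$ is at most $\gamma^i/d_t(u_t)$. Summing over $t$ gives at most $\gamma^inH_d$. Let $i_0=\ln(nH_d)/\ln H_d$. Using the first bound for $i\le i_0$ and the second for $i>i_0$, we obtain, for every $d\ge2$,
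\begin{equation}\label{eq:crude}
c(s)\le\frac1\epsilon\sum_{1\le i\le i_0}(\gamma H_d)^i+\frac{(\gamma H_d)^{i_0}}{\epsilon^2}.
\end{equation}
This gives both upper bounds.

For the lower bounds we use the graph of \cite{lofgren}. A top row of at least $n/2$ nodes points to the root of a complete $d$-ary tree of depth $\Theta(\log n)$. The top edges arrive first, and the tree edges follow in depth-first order. When the tree edge with child indices $y_1,\dots,y_i$ arrives, the path from a top node that ends with it has $h_P=\gamma^{i+1}/(y_1\cdots y_i)$. So level $i$ adds at least $\gamma(\gamma H_d)^i$ to $c(s)$ for each top node $s$. Summing over the levels finishes the proof.
\end{proof}

Finally we remove the degree bound.

\begin{thm}\label{thm:unbounded}
Fix $\epsilon\in(0,1)$. The maximum cost over all simple graphs with $n$ nodes, and over all edge orders, is
\[Rn^{2-\frac{\lambda+o(1)}{\ln\ln n}},\qquad\text{where }\lambda=\ln\frac1{1-\epsilon}.\]
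The same holds if the maximum is restricted to graphs with $m=n-1$.
\end{thm}

The lower bound uses the geometrically growing edge multiplicities of \cite{jlmos}. Subdividing their parallel edges would double the number of steps per level, and so would replace $\lambda$ by $2\lambda$. We replace each tree node by a cluster instead.

\begin{proof}
For the upper bound, apply \eqref{eq:crude} with $d=n$. For large $n$ we have $\gamma H_n\ge2$, so
\[c(s)=O\pn{(\gamma H_n)^{i_0}}=O\pn{H_n\,n^{1-\lambda/\ln H_n}}=n^{1-(\lambda+o(1))/\ln\ln n}.\]

For the lower bound, put $L=\ln\ln n$, $A=\lceil L\rceil$, $B=\lfloor(\ln n)/L^3\rfloor$, and $Q=A^B$. Then $BQ^2=n^{o(1/L)}$ and $\ln B=(1-o(1))L$. Let $i$ be the largest integer with $3B^iQ^2+1\le n/2$. Then
\[B^i=n^{1-o(1/L)},\qquad i\le(1+o(1))\frac{\ln n}L.\]

Take a complete $B$-ary tree of depth $i$, and replace each of its nodes by a cluster of $Q$ nodes. Replace the tree edge from a parent to its $y$th child by a batch of edges, joining every node of the parent cluster to the first $A^y$ nodes of the child cluster. The batches arrive in depth-first order. Immediately after the batch into a leaf cluster, each node of that cluster receives an edge to a common sink. This graph is simple and acyclic, and it has at most $3B^iQ^2$ edges. Let $v^*$ be a node of the root cluster. As in the proof of Theorem \ref{thm:main}(ii), delete unreachable nodes, and add isolated nodes and a top row of at least $n/2$ nodes pointing to $v^*$, so that $m=n-1$.

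Consider the period in which the sink edges of one leaf cluster arrive. At every ancestor cluster, the latest outgoing batch leads toward this leaf. A step follows that batch with probability $A^y/(A+\dots+A^y)\ge1-1/A$, where $y$ is its index. So these sink edges together add at least $\gamma^{i+2}(1-1/A)^i$ to $c(s)$ for each top node $s$. Summing over the leaves gives
\[c(s)\ge B^i\gamma^{i+2}(1-1/A)^i\ge n^{1-(\lambda+o(1))/L},\]
and \eqref{eq:cost} completes the proof.
\end{proof}

\end{document}
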